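# Routed Attention Cannot Be Replaced by Depth or Feed-Forward Experts: A Theoretical Study of Mixture-of-Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture-of-Transformers (MoT) gives each expert its own attention, whereas a standard mixture-of-experts transformer shares attention and routes only its feed-forward networks (FFNs). We determine what this difference is worth against shared-attention transformers of any depth, with FFNs of any size and any number of FFN experts.

Consider a one-layer MoT with $N$ generic experts of head dimension $r$, one of which is active per prediction. On long sequences, a causal shared-attention model can match it if and only if its head dimensions sum to at least $Nr$. With token-level routing, even bidirectional models need $\Theta(Nr)$. If inverse-polynomial error is allowed, the requirement for smooth constant-depth models and $r=1$ becomes $\sqrt N$, up to logarithmic factors.

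These bounds yield a separation in training time. Projected gradient descent brings the MoT to excess logistic risk $\epsilon$ in $\mathcal O(\log\epsilon^{-1})$ steps. Below the width threshold, descent on a shared-attention model cannot beat the rate $1/\tau$ in the number of steps $\tau$, up to logarithms. The main proof applies the Ax–Schanuel theorem to the Jacobian of the transformer.

## 1 Introduction

Sparse transformers usually place their experts in the FFNs. Li et al. [1] study the alternative in which a whole transformer block is an expert, and ask how specialization of attention interacts with specialization of FFNs. They state a convergence time of $\mathcal O(\log\epsilon^{-1})$ for MoT and contrast it with $\mathcal O(\epsilon^{-1})$ for one particular multi-head model. Their comparison with FFN-level mixtures is experimental.

This leaves open whether routing attention is ever necessary. A deep model with shared attention can tell every token which task is being solved, let an FFN expert prepare task-specific keys, and spread the remaining work over other tokens. These strategies do work in some regimes, as Proposition 2 shows, so a lower bound for one layer does not settle the question.

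We prove lower bounds at every depth. The resource is the *attention width* $W$, the sum of head dimensions over all layers. On $L$ tokens, attention costs $\Theta(WL)$ operations per token. Our contributions are as follows.

- **An exact exchange rate (Theorem 1).** A routed layer with $N$ experts has active width $r$. To reproduce it, a causal shared-attention model needs $W\ge Nr$ when $L\ge 8N^2r^2$, and $W=Nr$ suffices. For token-level routing, a bidirectional model needs $W\ge\frac18\min\{Nr,\sqrt L\}$. The bounds allow infinite precision and arbitrary piecewise-analytic FFNs.

- **A square-root law for approximation (Theorem 2 and Proposition 2).** For $r=1$, smooth models of width at most $\sqrt N/15$ have an inverse-polynomial error floor, however many FFN experts they contain. Two layers of width $\mathcal O(\sqrt{N\log\epsilon^{-1}}+\log\epsilon^{-1})$ reach error $\epsilon$.

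- **A separation in convergence rate (Proposition 1 and Theorem 3).** MoT converges geometrically. Shared-attention models below the thresholds converge at best polynomially. This gives a gap of the kind proposed in [1], with a lower bound for the whole class of baselines.

## 2 Related Works

**Transformers.** Lower bounds for one attention layer follow from communication complexity [2], from rank restrictions [3], and from VC dimension [4]. Yu et al. [5] show that one layer with too few heads needs $\mathrm{poly}(\epsilon^{-1})$ parameters on retrieval tasks, and they conjecture a multi-layer version. Theorem 2 has this form at every depth, for a different target.

Chen, Peng and Wu [6] prove polynomial lower bounds for bounded-precision decoders, with an exponent that decays rapidly in the depth. They also relate the encoder case to open problems in circuit complexity. We avoid that obstacle because our targets are real-valued and we ask for high accuracy. Dooley et al. [7] bound the VC dimension of deep real-valued transformers, a quantity that grows with the FFNs.

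Two works are closest in technique. Saha et al. [8] show that many heads cannot be evaluated much faster than one at a time, and they differentiate the output to expose individual exponentials. We use that idea too. Their bounds count all arithmetic operations, whereas our FFNs are free. Marcotte and Bruna [9] use the Ax–Schanuel theorem [10] in their work on universal interpolation by attention networks. Transcendence degree is a classical tool for algebraic lower bounds [11].

**Mixture-of-experts model.** Chen et al. [12] and Kawata et al. [13] prove that gradient training separates clusters among attention-free experts. Jelassi et al. [14] show that FFN experts cannot replace width in a one-layer transformer. These results do not compare routed attention with shared attention.

**Mixture-of-attention and head-switching.** In Mixture of Attention Heads [15] and SwitchHead [16], a token offers the same keys and values to every reader. These designs therefore belong to our baseline class, with $W$ counting their active heads. In MoT [1] and Mixture-of-Head attention [17], the prediction being made determines which keys are read. To our knowledge, no earlier result separates the two families at arbitrary depth.

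## 3 System Model

**Notations.** We write $[L]=\{1,\dots,L\}$, $\sigma(u)=1/(1+e^{-u})$ and $\ell(u)=\log(1+e^{-u})$. The $i$-th prime is $\mathsf p_i$, and $\operatorname{trdeg}$ denotes transcendence degree.

### 3.1 Data Model

Each class has its own attention pattern, given by keys $k^*_{n,s}\in[0,\frac1{10r}]^r$ for $n\in[N]$ and $s\in[L]$.

**Definition 1 ($N$-mixture of attention patterns).** Token $s$ has a class $n_s\in[N]$, a query $q_s\in[-1,1]^r$ and an amplitude $a_s\in[-1,1]$, all independent and uniform. It is embedded as $X_s=(c_{n_s},v_s,q_s,a_s)$, where $c_n\in\mathbb R^N$ and $v_s\in\mathbb R^L$ are standard basis vectors. The label $y_t\in\{\pm1\}$ satisfies $\mathbb P(y_t=1\mid X)=\sigma(f_t^*)$, where

$$f^*_t=\sum_{s=1}^L p^*_{ts}a_s,\qquad p^*_{ts}=\frac{e^{\langle q_t,k^*_{n_t,s}\rangle}}{Z_t},\qquad Z_t=\sum_{s=1}^L e^{\langle q_t,k^*_{n_t,s}\rangle}.\tag{1}$$

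The **sequence task** asks only for $y_L$. The **token task** asks for every $y_t$. The excess risk $\mathcal E$ is the average of $\mathcal E^{(t)}=\mathbb E[\ell(y_tf_t)-\ell(y_tf_t^*)]$ over the requested positions.

The keys are *generic* if their $NLr$ coordinates are algebraically independent over $\mathbb Q$. Almost every choice is generic.

Unlike [1], we use noisy labels. With deterministic labels, zero logistic loss is never attained, and the argument for Theorem 3(a) rules out geometric convergence for MoT as well.

### 3.2 Structure of the MoT Model

There are $M$ experts and a linear top-1 router. The prediction at position $t$ uses expert $m=\arg\max_i\langle\theta^{(i)},c_{n_t}\rangle$, with ties broken by index, and equals

$$f_t=w^\top X\,\mathrm{softmax}\big(X^\top W_{KQ}^{(m)}X_t\big)=\big\langle a,\mathrm{softmax}(k^{(m)}q_t)\big\rangle .$$

Here $w$ reads the amplitude. The matrix $W_{KQ}^{(m)}$ has a single nonzero block $k^{(m)}\in\mathbb R^{L\times r}$, which pairs the signals $v_s$ with the query. This is the expert of [1], read at position $t$. In the sequence task the whole sample goes to one expert. Attention costs $\mathcal O(rL)$ operations per prediction.

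### 3.3 Structure of the Shared-Attention Baseline

**Definition 2 (Shared-attention transformer).** The model has $D$ layers, each with at least one head. Head $h$ has dimension $d_h$, and $W=\sum_h d_h$ is summed over all layers. Token $t$ starts in state $x_t^0=(q_t,a_t)$. In layer $j$, a token map $\phi_{j,t}(x_t^{j-1})$ produces $Q_{t,h},K_{t,h},V_{t,h}\in\mathbb R^{d_h}$ for each head of that layer. The outputs

$$o_{t,h}=\sum_s P_{hts}V_{s,h},\qquad P_{hts}=\frac{e^{\langle Q_{t,h},K_{s,h}\rangle}}{\sum_{s'}e^{\langle Q_{t,h},K_{s',h}\rangle}}$$

are appended to $x_t^{j-1}$ to form $x_t^j$. The prediction is $f_t=\phi_{D+1,t}(x_t^D)$.

Each token map is chosen from a finite bank of real-analytic maps, called *branches*. The choice may be any measurable function of the input and an independent random seed. In a *bidirectional* model the sums run over all $s$. In a *causal* model they run over $s\le t$, and choices at position $t$ do not depend on later tokens.

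A *pattern* is a choice of one branch for every $(j,t)$. Since a token retains its whole history, the definition covers residual streams of any dimension, learned or rotary position encodings, stabilized layer normalization, and ReLU, GELU or gated FFNs of any size. It also covers top-$k$ FFN experts with token-level or sequence-level routers.

For approximation we need a bound on smoothness. Let $\Omega_0=[-1,1]^{r+1}$. Let $\Omega_j$ be the product of $\Omega_{j-1}$ with one set for each head $h$ of layer $j$, namely the convex hull of all values $V_{t,h}$ that branches produce on $\Omega_{j-1}$. Every state after layer $j$ lies in $\Omega_j$, under every pattern.

**Definition 3 (Regularity).** For $B\ge2$, the model is *$B$-regular* if both conditions hold.

- The branches of $\phi_{j,t}$ and their first and second partial derivatives are bounded by $B$ on $\Omega_{j-1}$.
- Given the classes and the choices in earlier layers, each branch is selected from a list of candidates by maximizing a logit plus independent standard Gumbel noise. The logits are $B$-Lipschitz functions of the current states in the sup norm.

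The number of FFN experts is still unrestricted.

## 4 Training of the MoT Model

The class signal is visible, so initializing the router from data is enough. As in the convergence theorem of [1], we use expected gradients. Let

$$\mathcal K=\Big\{k\in\mathbb R^{L\times r}:\ \textstyle\sum_s k_s=0,\ \ \|k_s-k_{s'}\|_1\le\frac1{10}\text{ for all rows } s,s'\Big\}.$$

**Algorithm 1 (Training of the MoT model).**

1. Set each $\theta^{(i)}$ to the class signal of an independently drawn token, and keep it fixed. Set $k^{(i)}=0$.
2. At every step, update $k^{(i)}\leftarrow\mathrm{Proj}_{\mathcal K}\big(k^{(i)}-10NL^2\,\nabla_{k^{(i)}}\mathcal E\big)$ for all $i\in[M]$.

## 5 Theoretical Results

### 5.1 Learning Dynamic Analysis

**Proposition 1 (Convergence of MoT).** Let $M\ge N\log(N/\delta)$. On either task, with probability at least $1-\delta$, Algorithm 1 satisfies $\mathcal E_\tau\le0.85^{\tau}$ at every step $\tau$.

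The proof is in Appendix B. Each class gets its own expert, and that expert's gradient is uniformly aligned with its parameter error.

### 5.2 Benefit Characterization of MoT

**Benefit in attention width.** MoT represents (1) exactly with active width $r$. Our main theorem gives the width that sharing requires.

**Theorem 1 (Exact exchange rate).** Let the keys be generic. Suppose that a shared-attention transformer of any depth has $\mathcal E=0$.

(a) On the sequence task, if the model is causal, then
$$W\ \ge\ Nr\cdot\frac{L-3}{L+8Nr}.$$
In particular, $W\ge Nr/2$ if $L\ge8Nr+6$, and $W\ge Nr$ if $L\ge 8N^2r^2$.

(b) On the token task, even if the model is bidirectional,
$$W\ \ge\ \tfrac18\min\{Nr,\sqrt L\}.$$

The proof is in Appendix C. In case (b), the Jacobian of (1) contains $L^2$ exponentials. All the FFNs together contribute only $\mathcal O(LW^2)$ functions to the baseline's Jacobian, whatever their size. The Ax–Schanuel theorem then forces most rational combinations of the target's attention logits to be rational combinations of the baseline's logits, up to constants. So the baseline's queries and keys must carry a constant fraction of the $NLr$ independent target keys.

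**Remark (One parameter per expert suffices).** The theorem does not depend on experts having large key tables. Take $r=1$, give each token an additional independent uniform coordinate $\xi_s$, and set $k^*_{n,s}=\frac1{10}\sigma(\sqrt{\mathsf p_n}\,\xi_s)$.

Distinct monomials in the functions $e^{\sqrt{\mathsf p_n}\xi_s}$ are exponentials of distinct linear forms, so these functions are algebraically independent. Hence the keys are generic for almost every $\xi$. By Fubini's theorem, we can fix such a $\xi$ at which the conditional excess risk is zero and absorb it into the token maps. Both bounds therefore hold for this explicit target.

**Benefit at finite accuracy.** A polynomial gap survives when error is allowed.

**Theorem 2 (Error floor).** There is an absolute constant $C$ with the following property. Let $r=1$ and $L\ge N^2$, and draw the keys independently and uniformly from $[0,\frac1{10}]$. With probability at least $1-2^{-L}$, simultaneously for all $B$ and $D$, every $B$-regular model of depth $D$ and width $W\le\sqrt N/15$ satisfies
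$$\mathcal E\ \ge\ (BL)^{-CD}$$
on the token task. If the model is causal, the same bound holds on the sequence task.

The proof is in Appendix D. The next result, proved in Appendix E, shows how sharp the two theorems are.

**Proposition 2 (Matching constructions).** For any keys, there are shared-attention models with at most two layers and token-level FFN routers that achieve the following.

(a) $\mathcal E=0$ with $W=Nr$, on either task.

(b) $\mathcal E=0$ with $W=\mathcal O(r\sqrt L)$, on the token task.

(c) $\mathcal E=0$ with $W=r+2$, on the sequence task, using bidirectional attention.

(d) For $r=1$ and $\epsilon\le\frac12$, $\mathcal E\le\epsilon$ on either task, with $W=\mathcal O(\sqrt{N\log\epsilon^{-1}}+\log\epsilon^{-1})$ and regularity $B=\mathrm{poly}(L,N,\log\epsilon^{-1})$.

In (a) and (d), the model for the sequence task is causal.

The table gives the required width for $r=1$ and $L\ge8N^2$. Its last column assumes constant depth, $B=\mathrm{poly}(L)$ and a sufficiently small inverse-polynomial error. The notation $\tilde\Theta$ hides factors of $\log L$.

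| Model | Task | Zero excess risk | Inverse-polynomial risk |
|---|---|---|---|
| MoT (active width) | either | $1$ | $1$ |
| Shared, causal | sequence | exactly $N$ | $\tilde\Theta(\sqrt N)$ |
| Shared, bidirectional | token | $\Theta(N)$ | $\tilde\Theta(\sqrt N)$ |
| Shared, bidirectional | sequence | at most $3$ | at most $3$ |

**Benefit in convergence rate.** Now fix a baseline architecture with weights $\vartheta\in\mathbb R^p$. Assume that each branch is jointly continuous in the weights and its input.

**Theorem 3 (Shared attention learns more slowly).**

(a) In either setting of Theorem 1, let $W$ be below the stated bound. Suppose that the iterates satisfy, for some constant $A>0$,
$$\|\vartheta_{\tau+1}-\vartheta_\tau\|^2\le A(\mathcal E_\tau-\mathcal E_{\tau+1}).\tag{2}$$
Then, from every initialization, $\mathcal E_\tau\ge 1/(\tau\log^3\tau)$ for infinitely many $\tau$.

(b) In the setting of Theorem 2, and on its event, suppose that the model is $\mathcal O((1+\|\vartheta\|)^b)$-regular. Then every optimizer with bounded updates has $\mathcal E_\tau=\Omega(\tau^{-CbD})$.

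The proof is in Appendix F. Condition (2) is the usual sufficient-decrease condition. It holds for gradient descent and projected gradient descent with bounded step sizes that pass an Armijo test.

The hypothesis of (b) holds for fixed architectures built from affine maps, GELU or SiLU units, products, stabilized normalization and Gumbel routers. Part (b) thus covers normalized, clipped and sign gradient methods on these architectures. They need $\epsilon^{-\Omega(1)}$ steps, while Algorithm 1 needs $\mathcal O(\log\epsilon^{-1})$.

## 6 Conclusions and Limitations

Letting the reader choose its keys saves a factor of order $N$ in attention width for exact computation, and about $\sqrt N$ at inverse-polynomial accuracy. Depth and FFN experts cannot recover these savings. The exception in our setting is a single routing decision per sequence combined with a bidirectional baseline, where one extra layer suffices.

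Theorem 1 concerns exact computation with generic real keys. Theorem 2 requires smooth branches and noisy routers, and it gives no bound at constant accuracy. ReLU networks and noiseless top-$k$ routers are covered by Theorems 1 and 3(a) only. The training guarantee uses expected gradients, keys in a bounded range, and a fixed router that sees the class signal.

---

# Appendix

## A Preliminary Lemmas

Fix a pattern and write $\partial_s=\partial/\partial a_s$. The *local data* of token $t$ at an input are:

- the $3W$ coordinates of its queries, keys and values;
- the partial derivatives of the $3W+1$ outputs of its token maps with respect to $a_t$ and the at most $W$ attention outputs in its state.

There are at most $3W+(3W+1)(W+1)\le11W^2$ such numbers.

**Lemma 1 (Form of the Jacobian).** Each $\partial_sf_t$ is a polynomial in the local data of all tokens and the probabilities $P_{htu}$. The polynomial depends only on $t$, $s$, the layout of the heads, and whether the model is causal.

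In a causal model there are also analytic functions $\lambda_h$ of the input, with values in $\mathbb R^{d_h}$, such that for all $s<L$,
$$\partial_sf_L=\sum_h\sum_{u<L}P_{hLu}\Big\langle\lambda_h,\ \partial_sV_{u,h}+(V_{u,h}-o_{L,h})\langle Q_{L,h},\partial_sK_{u,h}\rangle\Big\rangle.\tag{3}$$

*Proof.* Omitting the head index,
$$\partial_so_t=\sum_uP_{tu}\Big[\partial_sV_u+(V_u-o_t)\big(\langle\partial_sQ_t,K_u\rangle+\langle Q_t,\partial_sK_u\rangle\big)\Big].\tag{4}$$
By the chain rule, the derivatives of a token map's outputs are linear in the derivatives of its state, with local data as coefficients. Since $o_t=\sum_uP_{tu}V_u$, induction over the layers proves the first claim.

In a causal model, $f_L$ depends on $a_s$ for $s<L$ only through the keys and values at positions $u<L$. Those of head $h$ enter the last token's computation only through $o_{L,h}$. Let $\lambda_h$ be the gradient of $f_L$ with respect to an additive perturbation of $o_{L,h}$. The chain rule gives (3). ∎

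We use the following form of the Ax–Schanuel theorem.

**Theorem (Ax [10]).** If $x_1,\dots,x_m\in z\,\mathbb C[[z]]$, with $m\ge1$, are linearly independent over $\mathbb Q$, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(x_1,\dots,x_m,e^{x_1},\dots,e^{x_m})\ge m+1.$$

**Lemma 2 (Matching of exponents).** Let $u=(u_1,\dots,u_m)$, $w=(w_1,\dots,w_{m'})$ and $g=(g_1,\dots,g_G)$ be real-analytic functions of one variable $z$ near $0$. Suppose that all $u_i$ and $w_j$ lie in the field $\mathbb C(g)$, and that all $e^{u_i}$ lie in $\mathbb C(g,e^w)$. Then
$$\mathcal A=\Big\{\alpha\in\mathbb Q^m:\ \textstyle\sum_i\alpha_iu_i\in\operatorname{span}_{\mathbb Q}(w)+\mathbb R\Big\}$$
has dimension at least $m-G$.

*Proof.* Subtract from each $u_i$ and $w_j$ its value at $0$. This changes neither the hypotheses nor $\mathcal A$.

Choose $b$ of the $w_j$ that form a basis of their rational span. Extend it by $c=m-\dim\mathcal A$ of the $u_i$ to a basis of $\operatorname{span}_{\mathbb Q}(u,w)$. Every $e^{w_j}$ is algebraic over the field generated by the exponentials of the first $b$ basis elements. Hence $\operatorname{trdeg}_{\mathbb C}\mathbb C(g,e^w)\le G+b$.

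The field $\mathbb C(g,e^w)$ contains all $b+c$ basis elements and their exponentials. Ax's theorem gives $b+c\le G+b$, so $c\le G$. ∎

**Lemma 3 (Risk and prediction error).** We have $\mathcal E^{(t)}\le\frac18\mathbb E(f_t-f_t^*)^2$. For $0<\gamma\le1$, we also have $\mathbb P(|f_t-f^*_t|>\gamma)\le20\,\mathcal E^{(t)}/\gamma^2$.

*Proof.* The conditional risk $\log(1+e^f)-\sigma(f_t^*)f$ is convex in $f$ and minimized at $f^*_t\in[-1,1]$. Its second derivative is at most $\frac14$ everywhere and at least $\frac1{10}$ on $[-2,2]$. With $\Delta=f-f_t^*$, the conditional excess therefore lies between $\frac1{20}\min\{\Delta^2,|\Delta|\}$ and $\frac18\Delta^2$. Markov's inequality gives the second claim. ∎

We say that a model *realizes the token task* if, for every assignment of classes, some pattern computes all $f_t^*$ identically in $(q,a)$. A causal model *realizes the sequence task* if there are $N$ patterns that agree at positions $t<L$, with the $n$-th computing $f_L^*$ for $n_L=n$ identically in $(q,a)$.

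**Lemma 4 (Freezing the routers).** If $\mathcal E=0$, the model realizes the task. More generally, under the continuity assumption of Theorem 3, if $\vartheta_\tau\to\vartheta_\infty$ and $\mathcal E(\vartheta_\tau)\to0$, then the model at $\vartheta_\infty$ realizes the task.

*Proof.* The first claim is the case of a constant sequence.

For the token task, fix the classes. By Lemma 3, along a subsequence the predictions converge to $f^*$ for almost every input and seed. At each such input, some pattern occurs infinitely often. By continuity, that pattern is correct at this input under $\vartheta_\infty$. There are finitely many patterns, so one is correct on a set of positive measure. A fixed pattern computes an analytic function, so this pattern is correct everywhere.

For the sequence task, fix the classes of the prefix. Apply the same argument on the product space of one prefix and $N$ last tokens, one of each class, with a common seed. By causality, the $N$ runs use the same branches on the prefix. ∎

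## B Proof of Proposition 1

Some class is missed in Step 1 with probability at most $Ne^{-M/N}\le\delta$. Otherwise, distinct classes use distinct experts. Then $\mathcal E=\frac1N\sum_nR_n$, where $R_n$ is the excess risk on class $n$. The expert of class $n$ runs projected gradient descent on $R_n$ with step size $10L^2$.

Subtracting the mean row from $k_n^*$ leaves (1) unchanged, so we may assume $k^*_n\in\mathcal K$. For $k\in\mathcal K$, the entries of $p=\mathrm{softmax}(kq)$ lie in $[e^{-0.1}/L,\ e^{0.1}/L]$. The softmax Jacobian $H=\operatorname{diag}(p)-pp^\top$ satisfies
$$x^\top Hx=\min_{c\in\mathbb R}\sum_sp_s(x_s-c)^2.$$
Therefore $\|LH-\Pi\|\le\frac19$, where $\Pi$ is the projection onto $\mathbf 1^\perp$. The same bound holds for the average $\bar H$ of $H$ over the segment from $k_n^*$ to $k$.

Put $\Delta=k-k_n^*$, so that $\Pi\Delta=\Delta$. Define
$$S=\tfrac1L\langle a,\Delta q\rangle,\qquad U=f-f^*=\langle a,\bar H\Delta q\rangle,\qquad U'=\langle\nabla_kf,\Delta\rangle=\langle a,H\Delta q\rangle.$$
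The vectors $a$ and $q$ are independent with covariance $I/3$. So, in $L^2$,
$$\|S\|=\frac{\|\Delta\|_F}{3L},\qquad \|U-S\|\le\frac{\|S\|}9,\qquad\|U'-S\|\le\frac{\|S\|}9 .$$
Since $|f|,|f^*|\le1$, we have $\sigma(f)-\sigma(f^*)=\omega U$ with $\omega\in[0.19,0.25]$. Hence
$$\langle\nabla R_n,\Delta\rangle=\mathbb E[\omega UU']\ge\Big(0.19-\tfrac14\big(\tfrac29+\tfrac1{81}\big)\Big)\|S\|^2\ge\frac{\|\Delta\|_F^2}{72L^2}.$$
By Cauchy–Schwarz in an arbitrary direction,
$$\|\nabla R_n\|_F\le\frac14\Big(\frac{10}9\Big)^2\frac{\|\Delta\|_F}{9L^2}\le\frac{\|\Delta\|_F}{29L^2}.$$

Projection onto $\mathcal K$ is nonexpansive. Each step therefore multiplies $\|\Delta\|_F^2$ by at most $1-\frac{20}{72}+\frac{100}{841}<0.85$. Initially $\|\Delta\|_F^2\le L/100$, and Lemma 3 gives $R_n\le\frac18\|U\|^2\le\|\Delta\|_F^2/L^2$. ∎

## C Proof of Theorem 1

We prove both bounds for every model that realizes the task, which suffices by Lemma 4. Put $R=Nr$.

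We will use the following fact. Linearly independent linear forms in the key coordinates, with algebraic coefficients, take algebraically independent values at generic keys. This holds because the forms extend to an invertible linear change of variables over $\overline{\mathbb Q}$.

**Part (a).** Take the $N$ realizing patterns. Set all amplitudes and all prefix queries to zero. For $(n,j)\in[N]\times[r]$, run the $n$-th pattern with $q_L=ze_j$. The prefix keys and values, and their derivatives $\partial_s$, do not depend on $z$, $n$ or $j$.

Apply Lemma 2 with
$$u_s=z\,k^*_{n,s,j}\quad(s<L),\qquad w_{h,s}=\langle Q_{L,h},K_{s,h}\rangle\quad(s\le L).$$
Let $g$ consist of $z$, $Z_L$, and the coordinates of $\lambda_h,Q_{L,h},K_{L,h},V_{L,h}$ over all heads. Then $G=4W+2$, and all $u_s$ and $w_{h,s}$ lie in $\mathbb C(g)$.

By (1), $e^{u_s}=Z_L\,\partial_sf_L$. By (3), this lies in $\mathbb C(g,e^w)$. We obtain a space $\mathcal A_{n,j}\subseteq\mathbb Q^{L-1}$ of dimension at least $L-3-4W$.

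For $\alpha\in\mathcal A_{n,j}$ there are rationals $\beta_{h,s}$ such that
$$z\sum_s\alpha_sk^*_{n,s,j}=\sum_{h,s}\beta_{h,s}\langle Q_{L,h},K_{s,h}\rangle+\text{const}.$$
Differentiate at $z=0$. This shows that $\sum_s\alpha_sk^*_{n,s,j}$ belongs to the field $\mathbb F$ generated over $\mathbb Q$ by:

- the $(L-1)W$ coordinates of the prefix keys, which are common to all $(n,j)$;
- for each $(n,j)$, the $4W$ values and first derivatives at $z=0$ of the last token's queries and keys.

Thus $\operatorname{trdeg}_{\mathbb Q}\mathbb F\le LW+4RW$. Different pairs $(n,j)$ involve disjoint key coordinates. So bases of the spaces $\mathcal A_{n,j}$ give algebraically independent elements of $\mathbb F$, and
$$R(L-3-4W)\le LW+4RW.$$
Rearranging gives $W\ge R(L-3)/(L+8R)$, which is at least $R/2$ for $L\ge8R+6$. For $L\ge8R^2$,
$$R(L-3)-(R-1)(L+8R)=L-8R^2+5R>0.$$
Hence $W>R-1$, and so $W\ge R$.

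**Part (b).** Assign to each position a pair $(n_t,j_t)\in[N]\times[r]$, using each pair at most $\lceil L/R\rceil$ times. Take a realizing pattern for these classes. Set $a=0$ and $q_t=z\sqrt{\mathsf p_t}\,e_{j_t}$.

Apply Lemma 2 with
$$u_{ts}=z\sqrt{\mathsf p_t}\,k^*_{n_t,s,j_t},\qquad w_{hts}=\langle Q_{t,h},K_{s,h}\rangle.$$
Let $g$ consist of $z$, all $Z_t$, and all local data, so that $G\le1+L+11LW^2\le13LW^2$. We have $e^{u_{ts}}=Z_t\,\partial_sf_t$, which lies in $\mathbb C(g,e^w)$ by Lemma 1. We obtain $\mathcal A\subseteq\mathbb Q^{L\times L}$ with
$$\dim\mathcal A\ge L^2-13LW^2.\tag{5}$$

Define a $\mathbb Q$-linear map $T$ by
$$(T\alpha)_{n,s,j}=\sum_{t:\,(n_t,j_t)=(n,j)}\sqrt{\mathsf p_t}\,\alpha_{ts}.$$
It is injective, because square roots of distinct primes are linearly independent over $\mathbb Q$.

Let $\mathbb F$ be generated over $\overline{\mathbb Q}$ by the values and first derivatives at $z=0$ of all the baseline's queries and keys. These are $4LW$ numbers. Differentiating the relation that defines $\mathcal A$ shows that $\langle T\alpha,k^*\rangle\in\mathbb F$ for every $\alpha\in\mathcal A$. By genericity, the space $\mathcal U=\operatorname{span}_{\overline{\mathbb Q}}T\mathcal A$ has dimension at most $4LW$.

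Choose a set $I$ of $\dim\mathcal U$ coordinates onto which $\mathcal U$ projects injectively. Suppose that $\alpha\in\mathcal A$ vanishes at every $(t,s)$ with $(n_t,s,j_t)\in I$. Then $T\alpha$ vanishes on $I$, so $T\alpha=0$ and $\alpha=0$. There are at most $|I|\lceil L/R\rceil$ such pairs $(t,s)$. Therefore
$$\dim\mathcal A\le4LW\,(L/R+1).\tag{6}$$

Combining (5) and (6) gives $L\le17W^2+4WL/R$. If $W<\frac18\min\{R,\sqrt L\}$, the right side is less than $(\frac{17}{64}+\frac12)L$, a contradiction. ∎

## D Proof of Theorem 2

We show that an accurate model would give too short a description of the keys. We may assume $N\ge225$, since otherwise there is no admissible $W\ge1$. After changing $C$, we may also assume that $B$ is a power of two. Note that $D\le W\le L$. Put $\Lambda=(BL)^{C_0D}$ for a large absolute integer $C_0$, and put $\rho=\Lambda^{-3}$.

**Step 1: bounds for a fixed pattern.** We claim the following.

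(i) Every state coordinate and output has first and second derivatives in $a_s$ bounded by $\Lambda$.

(ii) Regarded as a function of the local data through Lemma 1 and the softmax formula, each $\partial_sf_t$ is $\Lambda$-Lipschitz in the sup norm on the cube where all local data lie in $[-B,B]$.

For (i), one layer maps at most $3L^2$ state coordinates to the next states, with first and second partial derivatives bounded by $(BL)^{\mathcal O(1)}$. Let $m_j'$ and $m_j''$ bound the first and second derivatives in $a_s$ after layer $j$. Then
$$m_j'\le(BL)^{\mathcal O(1)}m_{j-1}',\qquad m_j''\le(BL)^{\mathcal O(1)}\big(m_{j-1}''+(m_{j-1}')^2\big),$$
and (i) follows.

For (ii), equation (4) and the chain rule write the Jacobian as a product of $\mathcal O(D)$ matrices of size $L^{\mathcal O(1)}$. Their entries are functions of the local data whose values and Lipschitz constants are at most $(BL)^{\mathcal O(1)}$. A telescoping sum gives (ii).

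**Step 2: an accurate Jacobian.** Suppose that $\mathcal E\le\rho^4/(400L^3)$. We select one prediction per class, each with a query of magnitude at least $\frac12$.

- In the token task, draw one input. For each class $n$, choose a position $t_n$ of that class with $|q_{t_n}|\ge\frac12$. This fails with probability at most $Ne^{-L/(2N)}\le\frac14$.
- In the sequence task, draw one prefix and $N$ last tokens. Condition the $n$-th last token on class $n$ and $|q_L|\ge\frac12$, and put $t_n=L$. Use the same routing noise on the prefix in all $N$ runs.

For each $s<L$, also run these inputs with $a_s$ replaced by $a_s-\rho\operatorname{sign}(a_s)$, keeping the noise fixed. There are at most $NL$ runs. The input of each has density at most $4N$ relative to the data distribution. By Lemma 3 and $N^2\le L$, the probability that some requested prediction in some run errs by more than $\rho^2$ is at most
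$$NL\cdot4N\cdot\frac{20L\,\mathcal E}{\rho^4}\le\frac15 .$$

Next consider a routing decision with logits $h_i$. Candidate $i$ wins by a margin exceeding $\gamma$ with probability
$$\frac{e^{h_i-\gamma}}{e^{h_i-\gamma}+\sum_{j\ne i}e^{h_j}}\ \ge\ e^{-\gamma}\frac{e^{h_i}}{\sum_je^{h_j}}.$$
So, conditionally on the earlier layers, the winning margin is at most $\gamma$ with probability at most $\gamma$.

The unshifted runs make at most $(D+1)(L+N)\le4L^2$ distinct decisions. Except with probability $8L^2B\Lambda\rho\le\frac14$, all their margins exceed $2B\Lambda\rho$. In that case, (i) and induction over the layers show that each shifted run uses the same pattern as its unshifted run.

The failure probabilities sum to less than one, so we can fix an outcome with no failure. The target is linear in $a_s$. Taylor's formula and (i) then give, for each class $n$ and each $s<L$,
$$|\partial_sf_{t_n}-p^*_{t_ns}|\le2\rho+\Lambda\rho\le2\Lambda^{-2}.\tag{7}$$

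**Step 3: a short description.** Record the following.

- The layout of the heads, the mask and the task. There are at most $\Lambda^W$ possibilities.
- The positions $t_n$. There are at most $\Lambda^N$ possibilities.
- The $N$ selected queries and the local data of the unshifted runs, rounded to multiples of $\Lambda^{-3}$. Each number takes at most $\Lambda^4$ values.

In the sequence task, causality makes the local data of the prefix common to all $N$ runs. So in both tasks there are at most $11(L+N)W^2\le22LW^2$ local data. The number of descriptions is at most $\Lambda^{88LW^2+6N}$.

By (ii) and (7), the description alone yields estimates of all $p^*_{t_ns}$ with $s<L$, accurate to $3\Lambda^{-2}$. We have $p^*_{t_ns}\ge e^{-0.1}/L$, $|q_{t_n}|\ge\frac12$, and
$$k^*_{n,s}-k^*_{n,1}=\frac1{q_{t_n}}\log\frac{p^*_{t_ns}}{p^*_{t_n1}}.$$
Hence the description determines these differences, for all $n$ and $2\le s<L$, to within $\mathcal O(L\Lambda^{-2})\le1/(20\Lambda)$.

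**Step 4: counting.** Fix a description and condition on the keys $k^*_{n,1}$. The other keys are independent with density $10$. So the probability that all $N(L-2)$ differences are this close to their estimates is at most $\Lambda^{-N(L-2)}$.

Since $W^2\le N/225$ and $L\ge225^2$, the probability that some description is accurate is at most
$$\Lambda^{\frac{88}{225}NL+8N-NL}\le\Lambda^{-NL/2}.$$
The sum of this bound over $D\ge1$ and $B\in\{2,4,8,\dots\}$ is at most $2^{-L}$. Outside this event, every model in the theorem has $\mathcal E>\rho^4/(400L^3)\ge(BL)^{-CD}$. ∎

## E Proof of Proposition 2

**(a)** Use one head with $K_s=(k^*_{1,s},\dots,k^*_{N,s})$, $Q_t=e_{n_t}\otimes q_t$ and $V_s=a_se_1$.

**(b)** Let $b=\lfloor\sqrt L\rfloor$. Suppose that each position carries a fixed tag from a set of $b+1$ tags. With one-hot keys and the query $(\log2)e_i$, a head gives unnormalized weight $2$ to tag $i$ and weight $1$ to the other tags. Together with a uniform head, it yields exactly the sum of the values tagged $i$.

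Split the positions into $b$ blocks of size $\mathcal O(\sqrt L)$. Assign a different token to each ordered pair of blocks $(I,J)$.

In layer 1, tag positions by their block, and let each position write $(n_s,q_s,a_s)$ into a slot determined by its offset in the block. Token $(I,J)$ reads both blocks. It then computes the vector $\big(\sum_{s\in J}p^*_{ts}a_s\big)_{t\in I}$, which is possible because $p^*_{ts}$ depends only on $(n_t,q_t,s)$.

In layer 2, token $(I,J)$ offers this vector with tag $I$, and unassigned tokens use the spare tag. Each $t\in I$ sums the vectors tagged $I$ and reads its own coordinate. All heads have dimension $\mathcal O(r\sqrt L)$, and there are constantly many of them.

**(c)** In layer 1, a uniform head of dimension $r+1$ has value $L\cdot(n_L,q_L)$ at position $L$ and zero elsewhere. Every token thereby learns $(n_L,q_L)$. In layer 2, a uniform head of dimension one averages the values $Lp^*_{Ls}a_s$.

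**(d)** Let $J=\lceil\log\epsilon^{-1}\rceil+1$, and define the moments $\mu_{n,j}=\sum_s(k^*_{n,s})^ja_s$ for $0\le j<J$. Since $|q_tk^*_{n,s}|\le0.1$,
$$\Big|f^*_t-\frac1{Z_t}\sum_{j<J}\frac{q_t^j}{j!}\mu_{n_t,j}\Big|\le e^{0.2}\,10^{-J}\le\frac\epsilon2 .$$
Token $t$ can compute $Z_t$ by itself, so it only needs the $J$ moments of its class.

Put $m=\lceil\sqrt{N/J}\rceil$ and $b=mJ\le\sqrt{NJ}+J$. Since $mb\ge N$, the classes can be split into at most $b$ groups of size at most $m$. Cut the positions into $P=\lfloor L/b\rfloor$ consecutive blocks of length $b$ and a remainder. Assume for now that a head can average exactly over the positions with a chosen tag. We use three heads.

1. In layer 1, each token in blocks $2,\dots,P$ reads the $b$ amplitudes of the preceding block, using offset slots. The token at offset $i$ computes that block's contribution to the at most $b$ moments of group $i$.
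2. In layer 2, a predicting token whose class lies in group $i$ averages these contributions over the tokens at offset $i$ in blocks $2,\dots,P$. It multiplies the result by $P-1$.
3. A uniform head reads the fewer than $2b$ amplitudes outside blocks $1,\dots,P-1$, each in its own slot.

If $P\le1$, the third head alone suffices. The predicting token now has its moments, and $W\le4b$. In the sequence task, no token reads a later position.

To implement the averages, place the at most $L+1$ tags at equally spaced points of the unit circle and use them as keys. Let the query be $\lambda$ times the desired tag. The total weight on other tags is at most $Le^{-\lambda/L^2}$.

For fixed classes and queries, the later computations are linear in the values, with coefficients bounded by $\mathrm{poly}(L,N,J)$. So $\lambda=\mathcal O(L^2\log(LN/\epsilon))$ adds error at most $\epsilon/2$, and Lemma 3 gives $\mathcal E\le\epsilon$. The branch used at a position depends only on its class, and all values and derivatives up to order two are bounded by $\mathrm{poly}(L,N,\log\epsilon^{-1})$. This gives the stated regularity. ∎

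## F Proof of Theorem 3

**(a)** We use the standard finite-length argument for descent methods. By (2) and Cauchy–Schwarz,
$$\sum_{\tau=2^i}^{2^{i+1}-1}\|\vartheta_{\tau+1}-\vartheta_\tau\|\le\sqrt{A\,2^i\,\mathcal E_{2^i}}.$$
Suppose that $\mathcal E_\tau<1/(\tau\log^3\tau)$ for all large $\tau$. Then the right side is $\mathcal O(i^{-3/2})$, which is summable. So the weights converge to a finite limit while $\mathcal E_\tau\to0$. By Lemma 4, the limiting model realizes the task. This contradicts the bounds of Appendix C.

**(b)** Bounded updates give $\|\vartheta_\tau\|=\mathcal O(\tau)$. The model at step $\tau$ is therefore $\mathcal O(\tau^b)$-regular. Theorem 2 holds for all $B$ simultaneously, so it gives $\mathcal E_\tau=\Omega(\tau^{-CbD})$. ∎
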